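# A Direct Convergence Proof for an Adaptive Prediction-Correction Method for Continuous Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairing a uniform bound on the line search with the Fejér inequality, this note gives a short proof of a theorem of Yu, Niu, Ma, and Song: if $g:\mathbb R^n\to\mathbb R^n$ is continuous, monotone, and has a zero, then their safeguarded prediction-correction method either stops at a zero or converges to one. The proof has three features: (1) one lemma shows both that the line search ends and that the iterates make uniform progress away from the solutions; (2) it needs no case distinction, argument by contradiction, rejected trial step, or subsequence of directions; (3) it bounds the number of iterations whose residual exceeds a given tolerance. Lipschitz continuity is not assumed.

## 1. Introduction

We are concerned with the system

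$$g(x)=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies the monotonicity condition $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y$. Optimality conditions of smooth unconstrained convex problems and of convex-concave saddle problems have this form.

Solodov and Svaiter [1] introduced a method for (1) that projects each iterate onto a hyperplane separating it from the solutions. Zhang and Zhou [2] used spectral directions in this scheme and proved convergence for Lipschitz $g$. Yu, Niu, Ma, and Song [3] used the multivariate spectral directions of [4] and proved convergence for continuous $g$, provided that (1) is solvable. General frameworks were later given by Gonçalves and Menezes [5] and by Ou and Li [6]. Jin, Wang, and Deng [7] and Hamiss, Alshahrani, and Syed [8] treated further variants without a Lipschitz condition. The proofs in [3, 7, 8] share one route. They show that the prediction steps vanish, suppose that the residuals stay away from zero, and obtain a contradiction by passing to the limit in the last rejected trial of the line search.

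Here that route is replaced by a count. In a bounded region, one trial step passes the line search at every point whose residual is at least $\eta>0$. Each such iteration therefore moves the iterate by at least a fixed distance. The squared moves have a finite sum, so there are only finitely many such iterations.

The theorem belongs to [3], and the tools are classical. Lemma 3 below is the basic inequality of [1]. Deducing convergence from uniform progress away from the solutions is the principle behind Polak's algorithm models [9]. Using continuity to bound a backtracking step from below has precedents for other methods: see Sun [10] for projection equations, and Johnstone and Eckstein [11], who use uniform continuity on a compact set in projective splitting. Our contribution is to state the line search lemma for the method of [3] in a uniform form, which makes the limiting argument unnecessary.

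Section 2 contains the method and the complete proof. Section 3 compares the proof with earlier ones and makes the count explicit. Section 4 concludes.

## 2. Adaptive Prediction-Correction Method and Its Convergence

We first recall the method of [3]. Write $g_k=g(x_k)$, let superscripts denote coordinates, and put

$$\phi(x,d,t)=-\langle g(x+td),d\rangle-\sigma t\|d\|^2. \tag{2}$$

**Algorithm 1** (see [3]). Choose $x_0\in\mathbb R^n$, $\beta,\sigma,\varepsilon\in(0,1)$, $r\ge0$, and $\delta>0$. For $k=0,1,\dots$ perform the following steps.

*Step 1.* Stop if $g_k=0$.

*Step 2.* For $k=0$, take $\lambda_0^i=1$ for all $i$. For $k\ge1$, let $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}+rs$. Take $\lambda_k^i=y^i/s^i$ if this quotient is defined and positive, and $\lambda_k^i=\langle s,y\rangle/\|s\|^2$ otherwise. As a safeguard, then replace by $\delta$ every $\lambda_k^i$ outside $(\varepsilon,1/\varepsilon)$. For all $k$, define $d_k$ by $d_k^i=-g_k^i/\lambda_k^i$.

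*Step 3 (prediction).* Let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\phi(x_k,d_k,t)\ge0$, and put $z_k=x_k+\alpha_kd_k$.

*Step 4 (correction).* Put

$$x_{k+1}=x_k-\mu_k\,g(z_k),\qquad \mu_k=\frac{\langle g(z_k),x_k-z_k\rangle}{\|g(z_k)\|^2}. \tag{3}$$

Every $1/\lambda_k^i$ lies between $a=\min\{\varepsilon,1/\delta\}$ and $b=\max\{1/\varepsilon,1/\delta\}$. Hence the pair $(x,d)=(x_k,d_k)$ satisfies

$$-\langle g(x),d\rangle\ge a\|g(x)\|^2,\qquad a\|g(x)\|\le\|d\|\le b\|g(x)\|. \tag{4}$$

Nothing else about the directions will be used. The first lemma rests on continuity, and the second on monotonicity.

**Lemma 2.** *Let $g$ be continuous. For every closed ball $B$ and every $\eta>0$ there is $c>0$ with the following property. If $x_k\in B$, $\|g_k\|\ge\eta$, and $(x_k,d_k)$ satisfies (4), then Steps 3 and 4 are well defined, $\mu_k>0$, and $\|x_{k+1}-x_k\|\ge c$.*

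*Proof.* The pairs $(x,d)$ satisfying $x\in B$, $\|g(x)\|\ge\eta$, and (4) form a compact set $P$. On $P\times[0,1]$, therefore, $\phi$ is uniformly continuous and $\|g(x+td)\|$ is bounded by some $M>0$. Since $\phi(x,d,0)\ge a\eta^2$ on $P$, a single sufficiently small power $\tau=\beta^m$ satisfies

$$\phi(x,d,\tau)\ge0\qquad\text{for all }(x,d)\in P. \tag{5}$$

So for $(x_k,d_k)\in P$ the line search ends with $\alpha_k\ge\tau$, and $\phi(x_k,d_k,\alpha_k)\ge0$ gives

$$\langle g(z_k),x_k-z_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2\ge\sigma(\tau a\eta)^2>0 .$$

Thus $g(z_k)\ne0$, $\mu_k>0$, and

$$\|x_{k+1}-x_k\|=\frac{\langle g(z_k),x_k-z_k\rangle}{\|g(z_k)\|}\ge\frac{\sigma(\tau a\eta)^2}{M}=:c. \tag{6}$$

$\square$

Taking $\eta=\|g_k\|$ and any ball containing $x_k$, we see that an iteration which does not stop produces a point $x_{k+1}\neq x_k$. The next Step 2 then has $s\ne0$, so Algorithm 1 is well defined by induction.

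**Lemma 3** (Fejér inequality [1]). *Let $g$ be continuous and monotone, and let $g(x^*)=0$. Then every iteration of Algorithm 1 that does not stop satisfies*

$$\|x_{k+1}-x^*\|^2+\|x_{k+1}-x_k\|^2\le\|x_k-x^*\|^2. \tag{7}$$

*Proof.* By (3), $\langle g(z_k),x_{k+1}-z_k\rangle=0$. Since $\mu_k>0$, monotonicity gives

$$\langle x_k-x_{k+1},\,x_{k+1}-x^*\rangle=\mu_k\langle g(z_k)-g(x^*),\,z_k-x^*\rangle\ge0 .$$

Now expand the squared norm of $x_k-x^*=(x_k-x_{k+1})+(x_{k+1}-x^*)$. $\square$

The main theorem of [3] follows.

**Theorem 4.** *Let $g$ be continuous and monotone, and suppose that (1) has a solution. Then Algorithm 1 either stops at a solution or generates a sequence $\{x_k\}$ converging to a solution.*

*Proof.* Stopping means $g_k=0$, so consider an infinite run. Fix a solution $x^*$ and put $R=\|x_0-x^*\|$. By (7), all iterates lie in the closed ball $B$ of radius $R$ about $x^*$, and

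$$\sum_k\|x_{k+1}-x_k\|^2\le R^2. \tag{8}$$

For each $\eta>0$, Lemma 2 and (8) leave at most $R^2/c^2$ indices with $\|g_k\|\ge\eta$. Hence $g_k\to0$, and a cluster point $\bar x$ of the bounded sequence $\{x_k\}$ solves (1). By (7) with $x^*=\bar x$, the distances $\|x_k-\bar x\|$ are nonincreasing. A subsequence of them tends to zero, so $x_k\to\bar x$. $\square$

Solvability is not an added restriction. In [3] it is assumed in Lemma 3, on which Theorem 4 there depends, and the conclusion itself implies it.

## 3. Comparison and Consequences

Section 3.1 lists the steps that the proof removes, and Section 3.2 records what it gives beyond convergence. Neither is needed for Theorem 4. Since the algorithm is unchanged, we refer to [3] for numerical results.

### 3.1. Comparison with Earlier Proofs

The shortest earlier arguments known to us for merely continuous $g$ are those of [3, Lemmas 2 and 3, Theorem 4], [7, Lemma 4.2, Theorem 4.1], and [8, Lemma 9, Theorem 1]. The last two concern related methods. Once the line search is known to end and a Fejér-type inequality is available, each proceeds as follows:

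1. It proves $\alpha_k\|d_k\|\to0$.
2. It supposes that the residuals, or equivalently the directions, stay away from zero, and deduces $\alpha_k\to0$.
3. It writes down the failed test at the preceding trial step.
4. It extracts convergent subsequences of the iterates and of the directions.
5. It passes to the limit in the failed test and in the descent condition, and obtains a contradiction.

None of these five steps occurs in Section 2. The earlier proofs use continuity on the line search twice, first to end it at one point and then to control it along a subsequence. Lemma 2 uses continuity once, over a compact set, at the price of the elementary fact that a continuous function on such a set is uniformly continuous. The limits $\|z_k-x_k\|\to0$ and $\|x_{k+1}-x_k\|\to0$, which [3] establishes on the way, now follow afterwards from $\|z_k-x_k\|\le b\|g_k\|$ and from (8).

### 3.2. Counting the Iterations

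Under the hypotheses of Theorem 4, suppose $g_0\neq0$, and let $x^*$, $R$, and $B$ be as in its proof. Put $D=b\max_B\|g\|$, and let $K$ be the closed ball of radius $R+D$ about $x^*$. Define $M=\max_K\|g\|$ and

$$\omega(\rho)=\max\{\|g(u)-g(v)\|:\ u,v\in K,\ \|u-v\|\le\rho\},$$

so that $\omega(\rho)\to0$ as $\rho\to0$.

**Corollary 5.** *In this setting, let $\eta>0$, and choose an integer $m\ge0$ with $\omega(\beta^mD)+\sigma\beta^mD\le a\eta/b$. Then at most*

$$\frac{R^2M^2}{\sigma^2(\beta^m a\eta)^4}$$

*iterations have $\|g_k\|\ge\eta$, and each of them tries at most $m+1$ step lengths.*

*Proof.* For $(x,d)\in P$ and $t\in[0,1]$ we have $\|d\|\le D$ and $x+td\in K$. By (4) and the Cauchy–Schwarz inequality,

$$\phi(x,d,t)\ge a\|g(x)\|^2-\bigl(\omega(tD)+\sigma tD\bigr)\|d\|\ge\|g(x)\|\Bigl(a\eta-b\bigl(\omega(tD)+\sigma tD\bigr)\Bigr).$$

Thus (5) holds with $\tau=\beta^m$, and the claim follows from (6) and (8). $\square$

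This bound is not meant to be sharp. For Lipschitz $g$, bounds of order $\eta^{-2}$ are known for methods of this type; see [12].

Since only (4) was used, Theorem 4 and Corollary 5 hold for any choice of directions satisfying (4) with fixed $a,b>0$. This includes the variable safeguard $\delta\in[1,10^5]$ used in the experiments of [3]. The variants MSG-V and HSG-V of [3] skip some correction steps, and they are covered neither by the theorem of [3] nor by ours.

## 4. Conclusion

For a continuous monotone map on $\mathbb R^n$ with a zero, convergence of the prediction-correction method follows from two facts. Continuity forces a move of fixed size whenever the residual exceeds a tolerance in a bounded region. Monotonicity keeps the iterates bounded and makes the squared moves summable. Together they prove the theorem of [3] under its original assumptions and bound the number of iterations needed to reach any given residual.
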